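# A Short Proof that Multi-head Transformers Learn Forward Reasoning on Trees via Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain of thought lets a shallow transformer carry out a long computation, but showing that training finds this computation can take extensive calculation. The main theorem of Yang, Huang, Liang and Chi (2025) states that gradient descent trains a one-layer, two-head transformer to find the root-to-goal path in a tree. We give a short, self-contained proof. Each head reduces to five scalars, two of which move much faster than the rest. The descent inequality shows that the fast derivatives have negligible total size, so a few directional derivatives can replace the entrywise analysis of the gradient. For trees with $N$ nodes, $S$ labels and learning rate $\eta$, the loss is at most $\epsilon$ after $O(\frac S\eta(N^{3/4}+\frac1\epsilon))$ iterations. This implies the original theorem and improves its dependence on the accuracy from $\epsilon^{-3/2}$ to $\epsilon^{-1}$.

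**Keywords:** transformers, chain of thought, gradient descent, two time scales

## 1 Introduction

Writing out intermediate steps, known as chain of thought (CoT), helps transformers solve multi-step problems (Wei et al., 2022). Proving that gradient descent (GD) discovers such a procedure is difficult even in small models. The loss is nonconvex, and different reasoning steps pull shared parameters in opposite directions.

### 1.1 Forward reasoning on trees

Following experiments of Brinkmann et al. (2024), Yang et al. (2025) study a task with exactly this conflict. Given the edges of a tree and a goal leaf, the model climbs from the goal to the root, turns around, and reads the path back. A *path head* selects edges, and a *stage head* records the direction of travel.

Their main result, Theorem 5, says that GD from zero reaches training loss $\epsilon$ on trees of depth $m$ within

$$O\Big(\frac S\eta\Big(\frac m\epsilon\Big)^{3/2}\log\frac N\epsilon\Big)\tag{1}$$

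iterations, provided $N$ is large, $\eta\lesssim1/(mN)$ and $\epsilon<1/\mathrm{poly}(N)$ is small enough. The proof has thirteen lemmas. It expands the gradient entry by entry and runs simultaneous inductions over six phases.

### 1.2 Our contributions

- *A shorter proof.* We prove this theorem in five lemmas, using no result of the original paper. The loss is read off one table, and the gradient is tested only in a few directions.
- *A stronger bound.* Our iteration count is $O(\frac S\eta(N^{3/4}+\frac1\epsilon))$ for every $\epsilon>0$ and every $S\ge N$.

The original paper's separate theorems on backward reasoning and generalization are not treated here.

### 1.3 Related work

**Optimization theory for CoT.** Wen et al. (2025) and Kim and Suzuki (2025) analyze CoT training for parity. Yang et al. (2026) study tree search learned by policy gradient, and Ma and Sojoudi (2026) study depth-first search learned by two-layer models. These works use other models or losses, and we know of no second proof of (1).

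**Techniques.** The model, the symmetric form of the iterates and the solution directions in Section 3 are due to Yang et al. (2025). They also use the greater speed of the matrix $C_3$ defined below. Symmetry reductions appear in Musat et al. (2026) and Ma and Sojoudi (2026), and Marion and Berthier (2023) use two time scales to prove convergence of neural networks. Our last step tests the gradient against a separating direction, as in Tarzanagh et al. (2023). It then turns a gradient inequality into a $1/t$ rate, as in Mei et al. (2020).

**Notation.** Let $[n]=\{1,\dots,n\}$. The symbols $O$, $\lesssim$ and $\gtrsim$ hide constants, $\widetilde O$ hides powers of $m\asymp\log N$, and $o(1)$ refers to $m\to\infty$. All bounds are uniform in $S\ge N$.

## 2 Formulation

**Tree.** The nodes carry distinct labels from $[S]$. Write $\mathrm{pa}(j)$ for the parent of $j$, and let the parent of the root be $0$. The goal is a leaf $g_0$, its ancestors are $g_k=\mathrm{pa}(g_{k-1})$, and $g_m$ is the root.

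**Input embedding.** A token is a triple $(i,j,\sigma)$ with stage $\sigma\in\{\mathsf f,\mathsf b\}$, embedded as $(a_i,a_j,s_\sigma)$. The prompt contains $(\mathrm{pa}(j),j,\mathsf f)$ for every node $j$ and ends with $(0,g_0,\mathsf b)$. The desired outputs are the embeddings of

$$o^{(k)}=(g_{k-1},g_k,\mathsf b),\qquad o^{(m+k)}=(g_{m-k+1},g_{m-k},\mathsf f),\qquad k\in[m].$$

**Transformer architecture.** Let $(i',j',\sigma')$ be the last input token. The path head gives the token $(i,j,\sigma)$ the logit

$$a_i^\top B_1a_{j'}+a_j^\top B_2a_{j'}+s_\sigma^\top B_3s_{\sigma'}$$

and returns the softmax average of the values $(a_j,a_i)$. The stage head uses $C_1,C_2,C_3$ in the same way and averages the values $s_\sigma$. The output concatenates the two averages. The parameter $\theta$ consists of these six matrices.

## 3 Construction of Transformers

At step $k\in[2m]$, let the input be the prompt followed by $o^{(1)},\dots,o^{(k-1)}$. Then $\sigma'=\mathsf b$ exactly when $k\le m+1$. Consider a head whose logits, up to a common constant, are

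$$\mu\mathbf 1\{j=j'\}+\alpha\mathbf 1\{i=0\}+\lambda\mathbf 1\{i=j'\}+\mathbf 1\{\sigma=\mathsf b\}\cdot\begin{cases}\beta,&k\le m+1,\\ \gamma,&k>m+1.\end{cases}\tag{2}$$

Put $M=e^\mu$, $A=e^\alpha$ and $\Lambda=e^\lambda$. Call a token *matching* if $j=j'$. On a perfect binary tree with $N$ nodes, the unnormalized attention weights are as follows, before the $\mathsf b$-weights are multiplied by $e^\beta$ or $e^\gamma$.

| Step | Matching $\mathsf f$ | Matching $\mathsf b$ | Other $\mathsf f$ | Other $\mathsf b$ |
|---|---|---|---|---|
| $k=1$ | $M$ | $AM$ | $A$; $N-2$ ones | none |
| $2\le k\le m$ | $M$ | $M$ | $A,\Lambda,\Lambda$; $N-4$ ones | $A$; $k-2$ ones |
| $k=m+1$ | $AM$ | $M$ | $\Lambda,\Lambda$; $N-3$ ones | $A$; $m-1$ ones |
| $k>m+1$ | $M,M$ (identical tokens) | $M$ | $A,\Lambda,\Lambda$; $N+k-m-6$ ones | $A,\Lambda$; $m-2$ ones |

The path head must select one *target*: the matching $\mathsf f$-token for $k\le m$, and the matching $\mathsf b$-token afterwards. We call the other matching tokens *rivals*. At

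$$(\mu,\alpha,\lambda,\beta,\gamma)=(2,-2,0,-1,1),\tag{3}$$

the target's logit exceeds every other logit by an amount in $[1,5]$. Large multiples of (3) therefore solve this head's task.

The stage head must select $\mathsf b$-tokens for $k\le m$ and $\mathsf f$-tokens afterwards. Large multiples of $(2,2,0,1,-1)$ do so.

## 4 Training Dynamics of Transformers

**Training.** Let $\widehat o^{(k)}$ be the output on the step-$k$ input of Section 3. The loss and the iteration are

$$\mathcal L_{\mathsf{train}}(\theta)=\frac12\,\mathbb E\sum_{k=1}^{2m}\|\widehat o^{(k)}-o^{(k)}\|^2,\qquad\theta^{(t+1)}=\theta^{(t)}-\eta\nabla_\theta\mathcal L_{\mathsf{train}}(\theta^{(t)}),\qquad\theta^{(0)}=0.$$

We keep the two assumptions of the original theorem.

**Assumption 1 (training distribution).** The tree is a perfect binary tree of depth $m$, with $N=2^{m+1}-1\le S$ nodes. Its distinct labels and its goal leaf are uniformly random.

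**Assumption 2 (orthonormal embeddings).** Both $a_0,\dots,a_S$ and $s_{\mathsf f},s_{\mathsf b}$ are orthonormal families.

**Theorem 1 (convergence of forward reasoning).** *Let Assumptions 1 and 2 hold, let $0<\eta\lesssim1/(mN)$, and let $N$ exceed a sufficiently large constant. With $t_0=\lceil SN^{3/4}/\eta\rceil$,*

$$\mathcal L_{\mathsf{train}}(\theta^{(t)})\lesssim\frac{S}{\eta\,(t-t_0)}\qquad\text{for all }t>t_0.$$

Thus the loss is at most $\epsilon$ for all $t\ge T$, where $T=O(\frac S\eta(N^{3/4}+\frac1\epsilon))$. If $\epsilon\le N^{-1/2}$, then $N^{3/4}\le\epsilon^{-3/2}$, so $T$ satisfies (1). This gives Theorem 5 of Yang et al. (2025) with the explicit threshold $\epsilon_0=N^{-1/2}$. The proof is in Appendix A.

## 5 Conclusion

Convergence of forward reasoning can be proved without following each parameter through training. Since the derivatives in $\beta$ and $\gamma$ are negligible on average, a test direction may be tilted along these variables until the conflict between reasoning steps disappears. This brings both heads to a small constant loss, where a gradient inequality gives the rate $1/t$.

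## A Convergence Analysis

The training loss is a function of $B_1,B_2,B_3$ plus a function of $C_1,C_2,C_3$, so the heads train independently. We treat one head at a time. Write $L=\sum_k\ell_k$ for its loss and $b_k$ for its attention mass on $\mathsf b$-tokens at step $k$.

**Loss simplification and gradient computation.** Below, $L_\mu=\partial_\mu L$ and so on, and $\nabla$ is the gradient in the five variables of (2). The next two lemmas are proved in Sections A.4 and A.5.

**Lemma 1 (reduced dynamics).** *Every iterate has logits of the form (2). We have $\|\nabla\ell_k\|\lesssim1$, $|\partial_\beta\ell_k|\lesssim b_k$, and*

$$L^{(t+1)}\le L^{(t)}-\frac{\eta}{2S}\|\nabla L^{(t)}\|^2.\tag{4}$$

*Place iterate $t$ at time $\tau=\eta t/S$ and interpolate linearly. Along this path $L$ is nonincreasing, and*

$$(\dot\mu,\dot\alpha,\dot\lambda)=-(L_\mu,L_\alpha,L_\lambda)+\widetilde O(\tfrac1N),\qquad\frac{\dot\beta}{2S}=-L_\beta+\widetilde O(\tfrac1N)\sum_{k\le m+1}b_k(1-b_k).\tag{5}$$

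*The second equation also holds for $\gamma$, with the sum over $k>m+1$. For $\tau_\star=N^{3/4}$,*

$$\int_0^{\tau_\star}\|\nabla L\|\,d\tau=\widetilde O(N^{3/8}),\qquad\int_0^{\tau_\star}(|L_\beta|+|L_\gamma|)\,d\tau=\widetilde O(N^{-1/8}).\tag{6}$$

We call $\beta$ and $\gamma$ the *fast* variables. Write $\mathcal E$ for any nonnegative quantity of size $\widetilde O(|L_\beta|+|L_\gamma|+1/N)$. By (6), $\int_0^{\tau_\star}\mathcal E\,d\tau=o(1)$. This gives the following rule on $[0,\tau_\star]$, and its mirror image for lower bounds.

> **Barrier rule.** If $\dot\phi\le\mathcal E$ whenever $\phi\ge\phi_0$, then $\phi$ exceeds the larger of $\phi_0$ and its starting value by at most $o(1)$.

To describe the loss of the path head, define

$$F(p,r,u)=\frac{r^2+ru+u^2}{Z^2},\qquad Z=p+r+u.$$

The arguments will be the weights of the target, the rivals and the non-matching tokens. Put

$$\xi=e^{-\beta},\quad w=\frac{N\xi}M,\quad u_k=w+\frac{A+k-2}M,\quad q_k=\frac{A^2+k-2}{M^2},$$

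$$\bar\xi=e^{-\gamma},\quad\bar w=\frac{N\bar\xi}M,\quad\bar u=\bar w+\frac{A+\Lambda+m-2}M,\quad\bar q=\frac{A^2+\Lambda^2+m-2}{M^2}.$$

**Lemma 2 (loss of the path head).** *Where $A,\Lambda=\widetilde O(1)$, we may replace the losses by*

$$\begin{aligned}\ell_1&=F(\xi,A,w),&\ell_k&=F(\xi,1,u_k)+q_k/Z^2&&(2\le k\le m),\\ \ell_{m+1}&=F(1,A\xi,u_{m+1})+q_{m+1}/Z^2,\quad&\ell_k&=\bar\ell:=F(1,2\bar\xi,\bar u)+\bar q/Z^2&&(k>m+1),\end{aligned}$$

*where each $Z$ is the sum of the three arguments. This changes $L$ and $\nabla L$ by $\widetilde O(1/N)$ and preserves (5) and (6). The same is true of two further replacements:*

*(a) if $M=\widetilde O(1)$, setting the arguments $\xi$, $A\xi$ and $2\bar\xi$ of $F$ and $Z$ to zero;*

*(b) if $N/M=\widetilde O(1)$, setting $u_k=w$, $\bar u=\bar w$ and $q_k=\bar q=0$.*

### A.1 Proof outline

Let $c_0=1/400$. We show that each head reaches loss $c_0$, and that below this level the gradient dominates the loss.

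**Lemma 3.** *The stage head has $L\le c_0$ at time $\tau_\star$.*

**Lemma 4.** *The path head has $L\le c_0$ at time $\tau_\star$.*

**Lemma 5.** *For either head, $L\le c_0$ implies $L\lesssim\|\nabla L\|$.*

*Proof of Theorem 1.* For $t\ge t_0$, these lemmas and (4) give $L^{(t+1)}\le L^{(t)}-\frac{c\eta}S(L^{(t)})^2$ with a constant $c>0$. Hence $1/L^{(t+1)}\ge1/L^{(t)}+c\eta/S$. Sum over $t$ and add the bounds for the two heads. ∎

### A.2 Training dynamics of $C_1,C_2,C_3$: proof of Lemma 3

Let $\omega_k$ be the mass on tokens of the wrong stage, so that $\ell_k=\omega_k^2$. Let $W_k^{\mathsf b}$ and $W_k^{\mathsf f}$ be the total $\mathsf b$- and $\mathsf f$-weights in the table. The odds $\rho_k=b_k/(1-b_k)$ equal $W_k^{\mathsf b}/W_k^{\mathsf f}$ times $e^\beta$ or $e^\gamma$. Put

$$z_k=\log\rho_k,\qquad d_k=\Big|\frac{\partial\ell_k}{\partial z_k}\Big|=2\omega_k^2(1-\omega_k),\qquad\Phi=\sum_{k\le m}d_k.$$

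Then $L_\beta=d_{m+1}-\Phi$ and $L_\gamma=\sum_{k>m+1}d_k$. Therefore, for $\partial\in\{\partial_\mu,\partial_\alpha,\partial_\lambda\}$,

$$\sum_kd_k=2\Phi+L_\beta+L_\gamma,\qquad-\partial L=\sum_{k\le m}d_k\,\partial(z_k-z_{m+1})+O(|L_\beta|+|L_\gamma|).\tag{7}$$

**Step 1: the smaller of $\mu$ and $\alpha$ grows.** Work in the region $M,A\ge1/2$, $\Lambda\le2$. There $\partial_\lambda z_k=O(1/N)$ for $k\le m+1$, so $|\dot\lambda|\le\mathcal E$.

The totals for $k\le m+1$ are symmetric in $M$ and $A$, so suppose $M\le A$. For $k\le m$, the $\mathsf b$-totals and the $\mathsf f$-totals give the two fractions in

$$\partial_\mu(z_k-z_{m+1})\ge\frac M{(M+A+m)^2}+\frac{M(A^2+AN-N)}{(AM+N)(M+A+N)}-O(1/N).$$

The second fraction is $O(1/N)$ if $A\le2$, and at least $\frac{AM}{2(AM+N)}$ if $A\ge2$. Using the first fraction for $A\le N^{1/3}$ and the second otherwise, the right side is $\gtrsim N^{-2/3}$. It is $\gtrsim1$ if $M\ge N$.

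By (5) and (7), $\phi=\min(\mu,\alpha)$ satisfies, for a constant $c>0$,

$$\dot\phi\ge cN^{-2/3}\Phi-\mathcal E.\tag{8}$$

The barrier rule now shows that the path stays in the region until $\tau_\star$.

**Step 2: no step stays badly wrong.** Let $\rho=\min_{k\le m}\rho_k$. Since $1\le M+A\le4AM$, the table gives $\rho_{m+1}\lesssim m\rho$ and $\rho\gtrsim e^\beta/N$. By the exact update (14) below, $\dot\beta=2S(\Phi-d_{m+1})$, evaluated at the last iterate. The odds there differ from the current ones by factors $1+O(1/N)$.

If $\rho\le m^{-3}$, then $\Phi\ge\rho$ and $d_{m+1}\lesssim m^2\rho^2$, so $\dot\beta\gtrsim S\rho$. Thus $Ne^{-\beta}$, which starts at $N\le S$, falls at rate $\gtrsim S$. Hence $\rho$ reaches $m^{-3}$ in time $O(1)$. It cannot fall back, because at this level $\dot\beta\gtrsim Sm^{-3}$, while the other variables move each $z_k$ at speed $O(m)$.

Similarly, $\rho_{m+1}$ never exceeds $m^4$, because at that level $d_{m+1}\ge m^{-4}$ and $\Phi\lesssim m^{-5}$. Finally, $\gamma$ only decreases, so $\rho_k\le1$ for $k>m+1$. After time $O(1)$ we therefore have $d_k\ge m^{-4}\ell_k$ for every $k$.

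**Step 3: conclusion.** Suppose $L>c_0$ throughout $[0,\tau_\star]$. After time $O(1)$, Step 2 and (7) give $2\Phi+L_\beta+L_\gamma\ge c_0m^{-4}$. Then (8) gives $\dot\phi\ge N^{-2/3}m^{-5}-\mathcal E$, so $\phi\ge\log N$ on $[\tau_\star/2,\tau_\star]$. On this interval Step 1 and (7) give $\Phi\lesssim\|\nabla L\|$, and hence $\|\nabla L\|\gtrsim m^{-4}$. This contradicts (6). ∎

### A.3 Training dynamics of $B_1,B_2,B_3$: proof of Lemma 4

The path head first reaches a plateau at loss about $3m/4$, then crosses it, and finally learns the turn at step $m+1$. We choose constants in the order $\delta$ small, $K$ large, $R$ large, and then take $m$ large. Constants in $O$ and $\lesssim$ do not depend on $\delta,K,R$, while those in $\widetilde O$ and $o(1)$ may.

The function $F$ is symmetric in $r,u$ and satisfies $pF_p+rF_r+uF_u=0$. Also

$$F=\frac{3(r+u)^2+(r-u)^2}{4Z^2},\qquad F_p=-\frac{2F}Z,\qquad F_r=\frac{(2r+u)p+u(r-u)}{Z^3}.\tag{9}$$

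In particular, $F_r\ge0$ if $u\le p$, and $F_u\ge0$ if $r\le p$. The function $h(u)=F(0,1,u)$ has $h(1)=3/4$ and $h'(u)=(u-1)/(1+u)^3$. Since $(1+u)^2-8(u-1)=(u-3)^2$, we have $uh'(u)\le1/8$.

Put $x=M/N=\xi/w$ and $v=e^\beta/N=1/(Mw)$. We bound $A$ using the direction $D_0=\partial_\alpha+Av\,\partial_\beta$. It fixes each $u_k$, increases each $q_k$ and decreases $\xi$. Moreover, $\ell_1$ depends on $\alpha,\beta$ only through $\alpha+\beta$. Hence

$$D_0\ell_k\ge0\quad(2\le k\le m),\qquad D_0\ell_1=(1+Av)\,\partial_\alpha\ell_1.\tag{10}$$

#### Phase I: reaching the plateau

*Claim. Within time $O(K^3)$, the path reaches a point where $L\le(\frac34+\delta)m$, $M\le2Km$ and $A,\Lambda\le R/2$.*

Follow the path until $L\le(\frac34+\delta)m$ or until it leaves the box

$$1/2\le M\le2Km,\qquad1/R\le A\le R/2,\qquad\Lambda\le2.$$

In this box Lemma 2(a) applies. It gives $\ell_1=h(w/A)$. With $(u,q)=(u_k,q_k)$ or $(\bar u,\bar q)$, the other losses are

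$$\ell_k=h(u)+\frac q{(1+u)^2}\quad(2\le k\le m),\qquad\ell_k=\frac{u^2+q}{(1+u)^2}\quad(k>m).$$

For $k\le m+1$ we have $b_k(1-b_k)=\widetilde O(\min(v,1/v))$. So the error in the $\beta$-equation of (5) remains $\widetilde O(1/N)$ after multiplication by $v$ or $1/v$.

**Step 1: the fast variables rise.** Suppose $v\le c/(Km)$ for a small constant $c$. Then $w\ge Km/(cM)$, so $1$, $u_k-w$ and $q_k$ are all $O(cw)$. Hence $\partial_\beta\ell_k=-w\,\partial_u\ell_k\le-1/(2w)$ for $2\le k\le m+1$, while $|\partial_\beta\ell_1|\le R/w$.

It follows that $L_\beta\le-m/(3w)\le-mv/6$, so $1/v$ falls at rate at least $Sm/4$. It starts at $N\le S$. The same argument applies to $\gamma$, and therefore

$$w,\bar w\lesssim Km/M\qquad\text{for }\tau\ge4/m.\tag{11}$$

**Step 2: a decreasing potential.** The direction $D_1=\partial_\mu-w^{-1}\partial_\beta$ moves every $u_k$ toward the minimizer of $h$: we have $D_1u_k=1-u_k$ and $D_1q_k=-2q_k$. It decreases $q_k/(1+u_k)^2$, so

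$$\sum_{k=2}^mD_1\ell_k\le-G,\qquad G=\sum_{k=2}^m\frac{(u_k-1)^2}{(1+u_k)^3}.$$

The two end steps satisfy

$$D_1\ell_1=\frac{1-w}A\,h'(w/A),\qquad D_1\ell_{m+1}\le\frac{2u_{m+1}(1-u_{m+1})}{(1+u_{m+1})^3}.$$

Both are nonpositive if $w\ge R$. If $w\le R$, they are at most $R^2$, while $G\to\infty$ uniformly as $m\to\infty$:

- If $M\le\sqrt m$, each $k\ge3\sqrt m$ has $2\le u_k\le3k$, so $G\gtrsim\log m$.
- If $M>\sqrt m$, the $u_k$ are at most $2\sqrt m$ and are spaced at least $1/(2Km)$ apart. At least $m/3$ of them have $|u_k-1|\ge1/(8K)$, so $G\gtrsim\sqrt m/K^2$.

In all cases $D_1L\le(m-1)\,\partial_\mu\bar\ell=-2(m-1)\bar\ell/(1+\bar u)$. By (5), the positive function $\Psi=\frac1M+\frac v{2S}$ satisfies

$$\dot\Psi=\frac{D_1L}M+\widetilde O(\tfrac1N)\le-\frac{2(m-1)\bar\ell}{M(1+\bar u)}+\widetilde O(\tfrac1N).$$

Since $\Psi(0)=1+o(1)$, we get $M\ge1-o(1)$. Also $\bar u\gtrsim1/K$ gives $\bar\ell\gtrsim K^{-2}$, and (11) gives $M(1+\bar u)\lesssim Km$. So $\Psi$ falls at rate $\gtrsim K^{-3}$ after time $4/m$, and the phase ends by a time $\tau_1=O(K^3)$.

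**Step 3: $A$ and $\Lambda$ stay in the box.** From $\partial_u\bar\ell=2(\bar u-\bar q)/(1+\bar u)^3$ we get

$$\partial_\alpha\bar\ell,\ \partial_\lambda\bar\ell\ \ge\ -\frac{2RM^2\bar q}{(M\bar u)^3}\ \ge\ -O(R/m^2).$$

Thus $\dot\lambda\le o(1)$. If $A\le1$, then $\partial_\alpha\ell_k\le6M/(M+k-2)^2$ for $2\le k\le m+1$, and $\partial_\alpha\bar\ell\le6M/(M+m-2)^2$. Summing over all steps gives $\dot\alpha\ge-O(1)$.

For an upper bound on $A$, let $\chi=\frac1A-\frac v{2S}$. In this phase $D_0\ell_{m+1}\ge0$ too, so (5) and (10) give

$$\dot\chi=\frac{D_0L}A+o(1)\ge-\frac{1+Av}A\cdot\frac wA\,h'\Big(\frac wA\Big)-o(1).$$

The main term is negative only if $w>A$. In that case $Av\le2$, and the term is at least $-3/(8A)\ge-\chi/2$. Hence $1/A\ge\chi\ge e^{-\tau/2}-o(1)$.

Altogether $|\alpha|=O(\tau_1)$. We fix $R$ large enough that $A$ stays strictly inside its interval.

**Step 4: $M$ stays in the box.** Suppose $M\ge Km$ and $|L_\beta|,|L_\gamma|\le1$. Since $\dot\mu=O(m)$, we have $\tau\ge4/m$, so $w,\bar w=O(1)$ by (11). Moreover, $u_k-w$ and $\bar u-\bar w$ are $O(1/K)$, and $q_k,\bar q=o(1)$. Consequently

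$$\frac{L_\gamma}m=-\frac{2\bar w\bar u}{(1+\bar u)^3}+o(1),\qquad\frac{L_\beta}m=-wh'(w)+O(1/K).$$

The first relation forces $\bar w=o(1)$, so $\bar\ell$ and $\partial_\mu\bar\ell$ are $O(K^{-2})$. The second forces $w=1+O(1/K)$ or $w=O(1/K)$.

If $w=1+O(1/K)$, then $L\le(\frac34+O(K^{-2}))m$, and for large $K$ the phase has already ended. If $w=O(1/K)$, then $\partial_\mu\ell_k=-u_kh'(u_k)+o(1)\ge u_k/2-o(1)$ for $2\le k\le m$. Since $u_k\ge(k-2)/(2Km)$,

$$L_\mu/m\ge\frac1{9K}-O(K^{-2})>0.$$

So whenever $M\ge Km$ during this phase, either $L_\mu>0$ or $|L_\beta|+|L_\gamma|\ge1$. In both cases $\dot\mu\le\mathcal E$. By the barrier rule $M<2Km$. The path therefore never leaves the box, and the claim follows.

#### Phase II: crossing the plateau

*Claim. Within further time $\widetilde O(\sqrt N)$, $x$ reaches $\kappa:=\delta/R^2$, with $\xi,\bar\xi\le1/2$ and $A,\Lambda\le R/2+o(1)$.*

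Work where $x\le\kappa$ and $A,\Lambda\le R$. For $2\le k\le m$, the target has mass at most $\xi/w\le\delta$, so (9) gives

$$\ell_k\ge\frac34-\frac32\delta+\frac14\Big(\frac{1-u_k}{\xi+1+u_k}\Big)^2.$$

The true loss remains at most $(\frac34+\delta)m$. Hence $\bar\ell=O(\delta)$, and some $u_k$ is $1+O(\sqrt\delta)$. It follows that

$$\bar\xi,\quad\bar u,\quad m/M,\quad|w-1|,\quad R\xi\quad\text{are all }O(\sqrt\delta).\tag{12}$$

Since $2\bar\xi\le1$ and $\bar q\le\bar u$, (9) shows that $\bar\ell$ is increasing in $\bar u$ and in $\bar q$. Thus $\partial_\mu\bar\ell\le0$ and $\partial_\alpha\bar\ell,\partial_\lambda\bar\ell\ge0$. In particular $\dot\lambda\le\mathcal E$.

If $A\ge2$, then (9) and (10) give $D_0\ell_1\gtrsim1/R$, while $D_0\ell_{m+1}\ge-O(A\xi)\ge-O(\delta/R)$. So $D_0L\ge0$ and $\dot\alpha\le\mathcal E$. The barrier rule gives the claimed bounds on $A$ and $\Lambda$.

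To show that $\mu$ grows, we contract $u_2,\dots,u_m$ toward their mean. Let

$$n=A+\frac{m-2}2,\qquad\zeta=1+nv=1+O(\sqrt\delta),\qquad D_2=\partial_\mu-\zeta\,\partial_\beta.$$

Then $D_2\xi=\zeta\xi$, $D_2w=n/M$ and $D_2u_k=(m/2+1-k)/M$. Each $q_k/Z^2$ decreases, because $D_2q_k=-2q_k$ and $|D_2Z|\le Z$. Using (12), the three kinds of step contribute as follows.

- *Steps $2\le k\le m$.* The arguments of $F$ are near $(0,1,1)$, where $F_p=-3/4$ and $F_{uu}=1/8>0$. Pairing $k$ with $m+2-k$ gives $\sum_kF_u\,D_2u_k\le0$. These steps thus contribute at most $-m\xi/2$.
- *Step $m+1$.* The arguments are near $(1,0,1)$, where $F_u=1/4$. This step contributes at most $-(\frac14-O(\sqrt\delta))\frac m{2M}+O(R\xi)$.
- *Step $1$.* Here $F_p\le0$ and $F_u(\xi,A,w)=h'(w/A)/A+O(\xi)\le\frac1{8w}+O(\xi)$. This step contributes at most $(\frac18+O(\sqrt\delta))\frac m{2M}$.

For small $\delta$, their sum gives

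$$D_2L\le-\frac m{20}\Big(\frac1M+\frac MN\Big)\le-N^{-1/2}.$$

So $\dot\mu\ge N^{-1/2}-\mathcal E$. Since $\mu$ needs to grow by at most $\log N$, the claim follows.

#### Phase III: learning the turn

Work where $x\ge\kappa/2$ and $A,\Lambda\le R$, so that Lemma 2(b) applies. Steps $2,\dots,m$ now share the loss $F(\xi,1,w)$, and their mass off the target is

$$\omega=\frac{1+w}{\xi+1+w}\ge\frac1{1+x}.$$

**Step 1: the region is preserved.** We have $\partial_\gamma\bar\ell=-2\bar\ell/Z$, so $\dot\gamma\ge Sm^{-O(1)}$ whenever $1/m\le\bar\xi\le1/2$. Hence $\bar\xi\le1/2$ throughout, which gives $\partial_\mu\bar\ell\le0$. Also $\bar\xi\le1/m$ after time $\widetilde O(1/S)$. This happens before $x$ reaches $1$, because $\dot\mu=O(m)$.

The direction $D_3=\partial_\mu-\partial_\beta$ fixes $w$ and has $D_3\xi=\xi$. By (9),

$$D_3\ell_k\le-\tfrac32(1-\omega)\,\omega^2\qquad(2\le k\le m).\tag{13}$$

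The bound on $L$ from Phase I gives $F(\xi,1,w)\le0.81$. So the rival has mass at most $0.9$, and $1-\omega\ge0.1\,x/(1+x)\gtrsim\kappa$. Steps $1$ and $m+1$ add only $O(1)$ to $D_3L$. Therefore $-D_3L\gtrsim\kappa m$ whenever $x\le2$.

By (5) and the barrier rule, $x$ stays above $\kappa/2$, reaches $2$ in time $o(1)$, and then stays above $1$. During that short time $\alpha$ moves by $o(1)$, since only two steps depend on it. Afterwards $w\le\xi$, so (9) gives $L_\alpha\ge0$ whenever $A\ge1$. Finally, $L_\lambda=0$. The barrier rule keeps $A$ and $\Lambda$ below $R$.

**Step 2: the loss falls to $c_0$.** Let $\kappa'=c_0/(10R)$. We claim that, while the true loss exceeds $c_0$,

$$\frac{\dot\xi}{2S}\le-\kappa'+\widetilde O(\|\nabla L\|).$$

By (5), the left side is $\xi L_\beta+\widetilde O(1/N)\sum_{k\le m+1}\xi b_k$. There are two cases.

*Case $\omega\ge\kappa'/m$.* Here $\xi b_k\lesssim R\xi/(1+w)\le R/\omega$, so the left side is $\widetilde O(1)$. It suffices to show $\|\nabla L\|\ge m^{-O(1)}$. For $x\le1$, this follows from $-D_3L\gtrsim\kappa m$. For $x\ge1$, use the direction $D_3-\partial_\alpha$. It fixes $\ell_{m+1}$, does not increase $\ell_1$ or $\bar\ell$, and still satisfies (13).

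*Case $\omega<\kappa'/m$.* Now $x\ge1$, and all steps except $m+1$ have total loss $o(1)$. Hence $\ell_{m+1}\ge c_0/2$. By (9) and homogeneity,

$$\xi\,\partial_\beta\ell_1\le2R^2\omega,\qquad\xi\,\partial_\beta\ell_k\le2\omega\quad(2\le k\le m),\qquad\xi\,\partial_\beta\ell_{m+1}=-\frac{2\xi\,\ell_{m+1}}{1+A\xi+w}\le-\frac{c_0}{1+R}.$$

The error terms with $k\le m$ sum to $o(1)$, because $\xi b_k\lesssim R$. The one with $k=m+1$ is $o(1)$ times the last displayed derivative, because $b_{m+1}\lesssim1/(1+A\xi+w)$. The total is at most $2\kappa'-c_0/(1+R)+o(1)\le-\kappa'$, which proves the claim.

Now $\xi$ is positive and starts this phase at most $1/2$. Integrating the claim and using (6), the phase lasts at most $\widetilde O(N^{3/8})$. The three phases together take time $\widetilde O(\sqrt N)<\tau_\star$. ∎

### A.4 Proof of Lemma 1

We write the proof for the path head, as the stage head is handled identically. The loss depends only on the entries

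$$a_i^\top B_1a_j\ \ (0\le i\le S,\ j\in[S]),\qquad a_i^\top B_2a_j\ \ (i,j\in[S]),\qquad s_\sigma^\top B_3s_{\sigma'}.$$

By Assumption 2 these are orthonormal coordinates, so GD acts on them as ordinary GD. Relabeling $[S]$ preserves the loss and the initial point, and hence fixes every iterate and its gradient. The entries of $B_1$ thus form three classes of equal values: row $0$, the diagonal, and the rest. Those of $B_2$ form two classes. This proves (2), and the table shows that all training trees have the same loss.

Adding a constant to all logits changes nothing. So the partial derivatives sum to $L_\alpha$, $L_\lambda$ and $-L_\alpha-L_\lambda$ over the classes of $B_1$, and to $\pm L_\mu$ over those of $B_2$. For $B_3$ they are $\pm L_\beta$ and $\pm L_\gamma$. Dividing by the class sizes, one GD step is

$$\begin{gathered}\Delta\mu=-\frac{\eta L_\mu}{S-1},\qquad\Delta(\beta,\gamma)=-2\eta\,(L_\beta,L_\gamma),\\ \Delta(\alpha,\lambda)=-\frac\eta S\Big[(L_\alpha,L_\lambda)+\frac{L_\alpha+L_\lambda}{S-1}(1,1)\Big].\end{gathered}\tag{14}$$

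(The $B_3$-derivatives displayed in Lemma 14 of Yang et al. (2025) carry an extra factor $1/S$. It cancels on summing over the query label, so $B_3$ is as fast as $C_3$.)

Each $\ell_k$ is a quadratic polynomial, with bounded coefficients, in the attention masses. Its first and second derivatives along bounded logit perturbations are therefore $O(1)$, and $\nabla_\theta L$ is $O(m)$-Lipschitz. Since $\eta m=o(1)$, the loss decreases along each GD segment, by at least $\frac\eta2\|\nabla_\theta L\|^2$ in total. The class sums give

$$\|\nabla_\theta L\|^2\ge\frac{L_\mu^2+L_\alpha^2+L_\lambda^2}S+L_\beta^2+L_\gamma^2.$$

This proves (4). Summing the decreases from $L^{(0)}=O(m)$ also gives

$$\sum_t\frac\eta S\Big(L_\mu^2+L_\alpha^2+L_\lambda^2+S(L_\beta^2+L_\gamma^2)\Big)^{(t)}=O(m).\tag{15}$$

To pass to the interpolated path, fix a step and write each attention mass as $b\pi_i$ or $(1-b)\pi_i$. Here $b=b_k$, and $\pi_i$ is the token's share within its own stage. The $\pi_i$ do not depend on the fast variables. For $k\le m+1$ we get $\partial_\beta\ell_k=b(1-b)\,\partial_b\ell_k$, and this quantity and its gradient are $O(b(1-b))$. The same holds for $\gamma$ when $k>m+1$.

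A GD step moves each variable by $O(\eta m)=O(1/N)$. So it changes $\nabla\ell_k$ by $O(1/N)$ and the fast derivative by $O(b(1-b)/N)$. Now (5) follows from (14), and (6) follows from (15) by Cauchy–Schwarz. ∎

### A.5 Proof of Lemma 2

Fix a step. Let $p_i$ and $V_i$ be the mass and value of token $i$, and let $V_*$ be the target's value. Then

$$\ell_k=1-\sum_ip_i\langle V_i,V_*\rangle+\frac12\sum_{i,j}p_ip_j\langle V_i,V_j\rangle.$$

Each inner product counts the node positions in which two tokens agree, and each token agrees somewhere with only $O(1)$ others.

Write the masses in terms of $b$ and $\pi_i$, as in Section A.4. Suppose the products of $\pi$'s in some set of terms sum to $\widetilde O(1/N)$. Dropping these terms changes $\ell_k$ and its gradient by $\widetilde O(1/N)$, and its fast derivative by $\widetilde O(b(1-b)/N)$. These are the errors allowed in (5). We drop two such sets:

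- the terms containing a non-matching $\mathsf f$-token, since it has $\pi_i=\widetilde O(1/N)$;
- the terms pairing a matching $\mathsf f$-token with a non-matching $\mathsf b$-token, since $\pi_i\pi_j=\widetilde O(M/N)\cdot\widetilde O(1/M)$.

The values of the $\mathsf b$-tokens are mutually orthogonal, and the non-matching ones are orthogonal to $V_*$. A rival agrees with the target in exactly one position. Let $p$ and $r$ be the target and rival masses, and let $Q$ be the sum of the squared masses of the non-matching $\mathsf b$-tokens. What remains is

$$1-2p-r+p^2+pr+r^2+Q=F(p,r,1-p-r)+Q.$$

Next replace the total weight $N+\widetilde O(1)$ of the non-matching $\mathsf f$-tokens by $N$. This shifts the log-odds of $b$ and the surviving $\log\pi_i$ by functions of $(\mu,\alpha,\lambda)$ that are $\widetilde O(1/N)$ together with their gradients. The errors again have the allowed form. Dividing all weights by $Me^\beta$, or by $Me^\gamma$, gives the stated formulas.

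In case (a), the matching $\mathsf f$-tokens also have $\pi_i=\widetilde O(1/N)$. In case (b), the non-matching $\mathsf b$-tokens do. The same two operations remove their terms and their weights. ∎

### A.6 Proof of Lemma 5

**Path head.** Fix a step, let $\widehat V=\sum_ip_iV_i$, and let $\omega$ be the mass off the target. Every other token differs from the target in some node position, so

$$\omega\le\langle V_*-\widehat V,V_*\rangle\le2\sqrt{\ell_k}\le1/10.$$

Let $D$ be the derivative in direction (3). Let $y_i$ be the logit of token $i$ at (3), and put $\bar y=\sum_ip_iy_i$. For every token other than the target, $y_i-\bar y\le-1+5\omega\le-1/2$. By orthonormality, $\langle V_i-V_*,V_j-V_*\rangle\ge0$ for all $i,j$. Therefore

$$D\ell_k=\sum_ip_i(y_i-\bar y)\langle\widehat V-V_*,V_i-V_*\rangle\le-\frac12\|\widehat V-V_*\|^2=-\ell_k.$$

Summing over $k$ gives $L\lesssim\|\nabla L\|$.

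**Stage head.** Use the notation of Section A.2. Every $\omega_k$ is at most $1/20$, so $d_k\ge\ell_k$ and $\rho_m/\rho_{m+1}\ge361$. Since $W_m^{\mathsf b}\le W_{m+1}^{\mathsf b}$, it follows that $W_{m+1}^{\mathsf f}\ge361\,W_m^{\mathsf f}$. The table gives $W_{m+1}^{\mathsf f}-AM\le2W_m^{\mathsf f}$, so $AM\ge\frac34W_{m+1}^{\mathsf f}$.

For $D=\partial_\mu+\partial_\alpha$ and $k\le m$, we now have

$$D\log W_k^{\mathsf b}\ge D\log W_{m+1}^{\mathsf b},\qquad D\log W_k^{\mathsf f}\le1,\qquad D\log W_{m+1}^{\mathsf f}\ge\frac32.$$

Thus $D(z_k-z_{m+1})\ge1/2$. The second identity in (7) gives $\Phi\lesssim\|\nabla L\|$, and the first gives $L\le\sum_kd_k\lesssim\|\nabla L\|$. ∎
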